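# Minimax rates for the terms of a Small–Ball Probability factorization with estimated principal components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of three quantities attached to a Small–Ball Probability factorization in a Hilbert space: the density of the first $d$ principal components, the correction factor, and their product. Kernel estimators based on empirical principal components were known to reach the classical rate $n^{-2p/(2p+d)}$ for $d>2$ and super–exponential tails. We determine the minimax rates of all three quantities for every dimension $d\ge1$, smoothness $p>0$ and moment order $q>2$. The rates can differ from one another and from the classical one. The classical rate is attainable for all three if and only if $q\ge6$ when $d=3$, and if and only if $q\ge 4-(d-4)/(p+d-1)$ when $d\ge4$. When $d=1$, no order of smoothness gives a rate better than $n^{-2/3}$ for the correction factor. Under a further condition, met by Gaussian processes, the classical rate holds in every dimension.

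**Keywords:** Hilbert random elements, empirical principal components, kernel estimation, minimax lower bounds, moment conditions

## 1 Introduction

A random curve $X$ has no Lebesgue density. Its concentration near a curve $x$ is described instead by the small–ball probability (SmBP) $\varphi(x,h)=\mathbb P(\|X-x\|\le h)$. Following Delaigle and Hall [2010], Bongiorno and Goia [2017] proposed the factorization

$$\varphi(x,h)\sim f_d(x)\,V_d(h)\,C_d(x,h),\qquad h\to0. \tag{1}$$

Here $f_d$ is the density of the first $d$ principal components (PCs), $V_d(h)$ is the volume of a $d$–dimensional ball, and the correction factor $C_d$ accounts for the other PCs. The product $\psi_d=f_dC_d$ is called the adjusted pseudo–density.

If the PCs were observed, estimating these terms would be a standard problem, with quadratic risk

$$r_n=n^{-2p/(2p+d)}$$

under smoothness of order $p$ (Stone [1980]). In practice the principal subspace is estimated from the same sample. For bounded $X$ and bandwidth $b$, Biau and Mas [2012] bounded the additional risk by $O(\log(nb^2)/(nb^2))$, which is negligible when $d>2$. Bongiorno and Goia [2017] treated $f_d$ under exponential moments. The closest result to ours is Theorem 6 of Aubin et al. [2021]. It states that plug–in estimators of $f_d$, $C_d$ and $\psi_d$ have risk $O(r_n)$ if $d>2$ and the tail of $\|X-x\|$ decays faster than every exponential.

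Other results on estimated covariates restrict the joint law of the retained and discarded coordinates. Delaigle and Hall [2010] estimate the density of one PC when the PCs are independent. Forzani et al. [2023] obtain equivalence in probability for estimated linear reductions of finite dimensional vectors, assuming continuous conditional moments. Mammen et al. [2012] give stochastic expansions for generated regressors. None of these works decides whether the restrictions on $d$ and on the tails belong to the problem or only to the proofs.

This paper answers that question with matching upper and lower bounds. For instance, if $\|X-x\|$ has $q\ge4$ moments, the minimax risks have the following orders.

| | $f_d$ | $\psi_d$ | $C_d$ |
|---|---|---|---|
| $d=1$ | $n^{-p/(p+1+1/q)}$ | $n^{-p/(p+1)}+n^{-2/3}$ | $n^{-p/(p+1+1/q)}+n^{-2/3}$ |
| $d\ge2$ | $r_n+n^{-p/(p+1+d/q)}$ | $r_n$ | $r_n+n^{-p/(p+1+d/q)}$ |

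The range $2<q<4$ and exponential–type tails are also covered, with no logarithmic gap. In particular, the tail condition of Aubin et al. [2021] can be replaced by six moments for $d=3$, four for $d=4$, and fewer than four for $d\ge5$. These thresholds cannot be lowered.

Section 2 describes the model. Section 3 defines the estimators and bounds their risk. Section 4 gives the lower bounds and the moment thresholds. Section 5 recovers the rate $r_n$ in all dimensions for a class containing Gaussian processes. The proofs are in the Appendix.

## 2 Preliminaries: the model

Let $X$ be a square integrable random element of $H=\mathcal L^2_{[0,1]}$ with unknown mean. Its covariance operator $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and an orthonormal basis of eigenfunctions $\xi_j$. Let $\Pi_d$ be the projector onto the span of $\xi_1,\dots,\xi_d$, which is identified with $\mathbb R^d$, and let $\Pi_d^\perp=I-\Pi_d$. Fix $x\in H$ and $h>0$, and put

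$$Z=X-x,\quad R=\|Z\|,\quad U=\Pi_dZ,\quad w(t)=(1-t/h^2)_+^{d/2},\quad Y=w(\|\Pi_d^\perp Z\|^2).$$

Let $f$ be the density of $U$ and $g(u)=f(u)\mathbb E[Y|U=u]$. The quantities to be estimated are

$$f_d=f(0),\qquad \psi_d=g(0),\qquad C_d=g(0)/f(0),$$

where the arguments $x$ and $h$ are omitted.

For $p>0$ and $l=\lceil p\rceil-1$, the Hölder norm $|F|_p$ is the sum of the supremum norms of the derivatives of $F$ of orders $0,\dots,l$ and of the $(p-l)$–Hölder constant of the $l$–th derivative. Derivatives are normed as multilinear forms, so the choice of orthonormal basis is irrelevant. Given $L\ge1$, the assumptions are as follows.

**A.1** $\lambda_d-\lambda_{d+1}\ge1/L$.

**A.2** On the unit ball of $\mathbb R^d$, $|f|_p\le L$ and $|g|_p\le L$. Moreover $f(0)\ge1/L$.

**A.3** One of the following two conditions, fixed in advance, holds:

(a) $\|R\|_{L^q}\le L$, where $2<q\le\infty$;

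(b) $\mathbb E\exp\{(R/L)^\alpha\}\le2$, where $\alpha>0$.

Denote by $\mathcal P(L)$ the class of laws satisfying A.1–A.3. The spectral gap and the smoothness of $g$ are not listed by Aubin et al. [2021], but the perturbation and regression results invoked there require them. The assumptions made there to derive (1) play no role in estimation and are not imposed on $\mathcal P(L)$.

The tails enter through two quantities. The first is

$$\varepsilon_n=\begin{cases}n^{-(1-2/q)}&\text{under A.3(a) with }q<4,\\ n^{-1/2}&\text{otherwise.}\end{cases}$$

The second, for $0<b\le1$, is $\tau(b)=b^{-d/q}$ under A.3(a) and $\tau(b)=\log^{1/\alpha}(e/b)$ under A.3(b). Let $\beta_n\in(0,1]$ be the unique solution of

$$\beta_n^{p+1}=\varepsilon_n\tau(\beta_n). \tag{2}$$

Set $\bar p=p$ if $d\ge2$ and $\bar p=\min\{p,2\}$ if $d=1$, and define

$$b_1=\max\{n^{-1/(2p+d)},\ \beta_n\},\qquad b_2=\max\{n^{-1/(2\bar p+d)},\ \varepsilon_n^{1/(\bar p+1)}\}. \tag{3}$$

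Throughout, $n$ is large enough and $c$ is a positive constant that may change from line to line. Except in Theorem 5 and its proof, $c$ does not depend on $x$ or on the law in $\mathcal P(L)$. The Hilbert–Schmidt norm and inner product carry the subscript $2$, and $(y\otimes z)v=\langle z,v\rangle y$.

## 3 Nonparametric estimates

Let $X_1,\dots,X_n$ be independent copies of $X$. Put $Z_i=X_i-x$ and $R_i=\|Z_i\|$, and let $\bar Z$ be the mean of the $Z_i$. Let $\widehat\Pi_d$ project onto $d$ leading eigenfunctions of

$$\widehat\Sigma=\frac1n\sum_{i=1}^n(Z_i\otimes Z_i)\,\mathbb I_{\{R_i\le t_n\}}-\bar Z\otimes\bar Z, \tag{4}$$

where $t_n=n^{1/q}$ under A.3(a) with $q<4$. In all other cases $t_n=\infty$, so that $\widehat\Sigma$ is the ordinary sample covariance. The kernel satisfies the next condition.

**A.4** $K:[0,\infty)\to\mathbb R$ is Lipschitz, vanishes on $[1,\infty)$, and $\int_{\mathbb R^d}K(|u|)Q(u)\,du=Q(0)$ for all polynomials $Q$ of degree less than $p$.

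For $p\le2$ the last requirement is only a normalization. For $p>2$ the kernel must change sign, as it must with known PCs. One can take $(1-v^2)_+^3$ times a suitable polynomial in $v^2$. Define

$$\widehat f_{d,n}(b)=\frac1{nb^d}\sum_{i=1}^nK\Big(\frac{\|\widehat\Pi_dZ_i\|}b\Big),\qquad
\widehat\psi_{d,n}(b)=\frac1{nb^d}\sum_{i=1}^nw(\|\widehat\Pi_d^\perp Z_i\|^2)\,K\Big(\frac{\|\widehat\Pi_dZ_i\|}b\Big).$$

Let $f_{d,n}(b)$ and $\psi_{d,n}(b)$ be the same statistics computed with $\Pi_d$. Writing $[t]_a=\min\{t_+,a\}$, put

$$\widehat C_{d,n}=\big[\widehat\psi_{d,n}(b_2)/\widehat f_{d,n}(b_1)\big]_1,$$

with value $0$ if the denominator vanishes. With one bandwidth, $K\ge0$ and $t_n=\infty$, these are the estimators of Aubin et al. [2021].

The first result allows any dependence between the projector and the sample.

**Proposition 1** *Assume A.2–A.4. Let $\widehat\Pi_d$ be any random orthogonal projector of rank $d$, and $\Delta=\|\widehat\Pi_d-\Pi_d\|_2$. For $n^{-1/d}\le b\le1/2$,*

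$$\mathbb E\big[1\wedge(\widehat f_{d,n}(b)-f_d)^2\big]\le c\Big(b^{2p}+\frac1{nb^d}+\frac{\tau(b)^2}{b^2}\mathbb E\Delta^2\Big),$$

$$\mathbb E\big[1\wedge(\widehat\psi_{d,n}(b)-\psi_d)^2\big]\le c\Big(b^{2\bar p}+\frac1{nb^d}+\frac1{b^2}\mathbb E\Delta^2\Big).$$

The bandwidths (3) balance these terms for the projector obtained from (4).

**Theorem 2** *Under A.4, uniformly over $\mathcal P(L)$,*

(i) $\mathbb E\big([\widehat f_{d,n}(b_1)]_L-f_d\big)^2\le c\,b_1^{2p}$,

(ii) $\mathbb E\big(\widehat C_{d,n}-C_d\big)^2\le c\,(b_1^{2p}+b_2^{2\bar p})$,

(iii) $\mathbb E\big([\widehat\psi_{d,n}(b_2)]_L-\psi_d\big)^2\le c\,b_2^{2\bar p}$.

*The clipping $[\cdot]_L$ can be omitted under A.3(b), and under A.3(a) with $q\ge4+4d/\bar p$. If $\bar p=p$, then (ii) also holds when the numerator of $\widehat C_{d,n}$ uses $b_1$.*

Of the Hölder conditions, the proof uses only that $f$ and $g$ are bounded near $0$ and have Taylor expansions there with remainder $O(|u|^p)$.

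## 4 Optimality of the rates

No estimator improves on Theorem 2.

**Theorem 3** *There is $L_0$, depending only on $d$, $p$, $h$ and on $q$ or $\alpha$, such that for every $L\ge L_0$ and $x\in H$,*

(i) $\displaystyle\inf_{\widehat\vartheta}\sup_{\mathcal P(L)}\mathbb E(\widehat\vartheta-f_d)^2\asymp b_1^{2p}$,

(ii) $\displaystyle\inf_{\widehat\vartheta}\sup_{\mathcal P(L)}\mathbb E(\widehat\vartheta-C_d)^2\asymp b_1^{2p}+b_2^{2\bar p}$,

(iii) $\displaystyle\inf_{\widehat\vartheta}\sup_{\mathcal P(L)}\mathbb E(\widehat\vartheta-\psi_d)^2\asymp b_2^{2\bar p}$,

*where the infima run over all measurable functions of $X_1,\dots,X_n$.*

These are worst–case statements, and the least favourable laws depend on $n$. Their functions $f$ and $g$ have bounded Hölder norm on all of $\mathbb R^d$, so assuming global smoothness would not help. Comparing the rates with $r_n$ gives the exact conditions under which estimating the PCs costs nothing in rate.

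**Corollary 4** *Let $L\ge L_0$.*

(i) *Under A.3(a), the minimax risk of $f_d$, and likewise that of $C_d$, has order $r_n$ if and only if*

$$d=2,\ q=\infty;\qquad\text{or}\quad d=3,\ q\ge6;\qquad\text{or}\quad d\ge4,\ q\ge4-\frac{d-4}{p+d-1}.$$

(ii) *Under A.3(a), the minimax risk of $\psi_d$ has order $r_n$ if and only if $d\ge2$ and $q\ge4-2(d-2)/(p+d-1)$.*

(iii) *Under A.3(b), all three risks have order $r_n$ if $d\ge3$. If $d\le2$, the risk of $f_d$ has order $\big((\log n)^{2/\alpha}/n\big)^{p/(p+1)}$.*

The rates have a simple informal explanation. The principal subspace is known only up to an angle $\varepsilon_n$. The curves with $|U|\le b$ have probability of order $b^d$, so A.3 allows them to lie at distance $\tau(b)$ from $x$. A rotation then moves their PCs by $\varepsilon_n\tau(b)$, which can change the density by $\varepsilon_n\tau(b)/b$. Equating this with $b^p$ gives (2). The effect is not seen in Lemma 7 of Aubin et al. [2021], whose proof takes $R$ and $\mathbb I_{\{|U|\le b\}}$ to be nonpositively correlated. That property can fail and is not used here.

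Distant curves have $Y=0$, so $\psi_d$ does not suffer from this effect. Thus, with four moments, $\psi_2$ can be estimated at the classical rate although neither of its factors can. The barrier $n^{-2/3}$ for $d=1$ has another cause, the square–root singularity of $w$ at $h^2$.

## 5 Regular processes

The losses above come from fast variation of the law of $\Pi_d^\perp Z$ given $U=u$. The following condition rules out the harmful part of this variation.

**A.5** (a) $R$ has moments of all orders.

(b) The $H$–valued functions $\mu_0(u)=f(u)\mathbb E[\Pi_d^\perp Z|U=u]$ and $\mu_1(u)=f(u)\mathbb E[Y\Pi_d^\perp Z|U=u]$ satisfy $\|\mu_j(u)-\mu_j(0)\|=O(|u|)$ as $u\to0$.

(c) If $d=1$, then $\|\Pi_1^\perp Z\|^2$ has a bounded density near $h^2$.

Given A.2, condition (b) holds whenever $\Pi_dX$ and $\Pi_d^\perp X$ are independent and $p\ge1$. Every infinite dimensional Gaussian process with $\lambda_d>\lambda_{d+1}$ satisfies A.1, A.2 and A.5 for some $L$. For (c), note that $\langle Z,\xi_2\rangle^2+\langle Z,\xi_3\rangle^2$ has a bounded density and is independent of the later terms.

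**Theorem 5** *Let a fixed law satisfy A.1, A.2 and A.5, with $d\ge1$ and $p\ge2$. Assume A.4 with $K(v)=\mathcal K(v^2)$ and $\mathcal K\in C^2([0,\infty))$. Take $t_n=\infty$ and $b\asymp n^{-1/(2p+d)}$. Then*

$$\mathbb E\big(\widehat f_{d,n}(b)-f_{d,n}(b)\big)^2+\mathbb E\big(\widehat\psi_{d,n}(b)-\psi_{d,n}(b)\big)^2=O(1/n).$$

*Consequently $\widehat f_{d,n}$, $\widehat C_{d,n}$ and $\widehat\psi_{d,n}$, all computed with bandwidth $b$, have quadratic risk $O(r_n)$.*

The proof linearizes the kernel, as is usual with estimated covariates (see Mammen et al. [2012] and Forzani et al. [2023]). Here the conclusion is in quadratic mean, the additional error is parametric, and the response $Y$ is itself estimated.

## A Appendix

The proofs use two lemmas, which are proved in Section A.4.

### A.1 Proofs of the results of Section 3

**Proof of Proposition 1.** By A.2 and A.4, the statistics $f_{d,n}$ and $\psi_{d,n}$ have bias at most $cb^p$ and variance at most $c/(nb^d)$. It remains to compare them with their plug–in versions. Put

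$$v_i=\|\Pi_dZ_i\|,\quad \widehat v_i=\|\widehat\Pi_dZ_i\|,\quad Y_i=w(R_i^2-v_i^2),\quad \widehat Y_i=w(R_i^2-\widehat v_i^2),$$

and note that $|\widehat v_i-v_i|\le\Delta R_i$.

Suppose that $\zeta_i$ are i.i.d., take values in $\{0\}\cup[1,\infty)$ and satisfy $\mathbb E\zeta_i^2\le cb^d$. Then $S=(nb^d)^{-1}\sum_i\zeta_i$ has mean at most $c$ and variance at most $c/(nb^d)$. Any random variable $\Theta\in[0,2]$ satisfies $\Theta S\le\Theta\,\mathbb ES+2|S-\mathbb ES|$. Hence, whatever the dependence between $\Theta$ and $S$,

$$\mathbb E[\Theta^2S^2]\le c\,\mathbb E\Theta^2+c/(nb^d). \tag{5}$$

FIRST STEP (the density). Let $T=L\tau(b)$ under A.3(a), and $T=L(2d)^{1/\alpha}\tau(b)$ under A.3(b). Then

$$\mathbb E[(R/T)^2\,\mathbb I_{\{R>T\}}]\le cb^d.$$

Indeed, under A.3(a) the left side is at most $\mathbb E(R/T)^q\le b^d$ if $q<\infty$, and is zero if $q=\infty$. Under A.3(b), use $\mathbb P(R>T)\le2b^{2d}$ and the Cauchy–Schwarz inequality. Thus (5) applies to

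$$\zeta_i=\mathbb I_{\{v_i\le2b\}}+(R_i/T)\,\mathbb I_{\{R_i>T\}}.$$

On $\Omega=\{\Delta T\le b\}$,

$$|K(\widehat v_i/b)-K(v_i/b)|\le c(\Delta T/b)\zeta_i.$$

If $R_i\le T$ and $v_i>2b$, this holds because both kernel values vanish. Otherwise it follows from the Lipschitz property. Taking $\Theta=(\Delta T/b)\mathbb I_\Omega$ in (5) gives

$$\mathbb E\big[(\widehat f_{d,n}-f_d)^2\mathbb I_\Omega\big]\le c\big(b^{2p}+(nb^d)^{-1}+T^2b^{-2}\mathbb E\Delta^2\big). \tag{6}$$

Since $\mathbb P(\Omega^c)\le T^2b^{-2}\mathbb E\Delta^2$, the first inequality follows.

SECOND STEP (the adjusted pseudo–density). Now let $T=h+1$ and again $\Omega=\{\Delta T\le b\}$. If $R_i>T$, the $i$–th summands of $\widehat\psi_{d,n}$ and $\psi_{d,n}$ both vanish, because a nonzero summand requires $R_i^2\le h^2+b^2$. On $\Omega$ they also vanish if $R_i\le T$ and $v_i>2b$.

For the remaining indices, $|\widehat v_i^2-v_i^2|\le5b\Delta T$ on $\Omega$. If $d\ge2$, then $w$ is Lipschitz and $|\widehat Y_i-Y_i|\le cb\Delta$. If $d=1$, then

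$$|\widehat Y_i-Y_i|\le c\sqrt{b\Delta}\le c(\Delta/b+b^2).$$

Apply (5) with $\zeta_i=\mathbb I_{\{v_i\le2b\}}$ and $\Theta=(\Delta T/b+b^2\mathbb I_{\{d=1\}})\mathbb I_\Omega$ to get

$$\mathbb E\big[(\widehat\psi_{d,n}-\psi_d)^2\mathbb I_\Omega\big]\le c\big(b^{2\bar p}+(nb^d)^{-1}+b^{-2}\mathbb E\Delta^2\big). \tag{7}$$

The event $\Omega^c$ is handled as before. ■

**Proof of Theorem 2.** Lemma 6 gives $\mathbb E\Delta^2\le c\varepsilon_n^2$. By (2), (3) and the monotonicity of $\tau$,

$$\frac1{nb_1^d}\le b_1^{2p},\qquad \frac{\varepsilon_n\tau(b_1)}{b_1}\le b_1^p,\qquad \frac1{nb_2^d}\le b_2^{2\bar p},\qquad \frac{\varepsilon_n}{b_2}\le b_2^{\bar p}.$$

As $f_d,\psi_d\in[0,L]$, Proposition 1 yields (i) and (iii). For all real $s,t$,

$$\big|[s/t]_1-C_d\big|\le1\wedge2L\big(|s-\psi_d|+|t-f_d|\big). \tag{8}$$

This is trivial if $|t-f_d|>f_d/2$. Otherwise it follows from $s/t-C_d=\{s-\psi_d-C_d(t-f_d)\}/t$. Proposition 1 and (8) give (ii). If $\bar p=p$, the second bound of Proposition 1 at $b=b_1$ is at most $cb_1^{2p}$, so $b_1$ may be used in the numerator.

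To remove the clipping, use (6) and (7) on $\Omega$. On $\Omega^c$ the squared errors are at most $cb^{-2d}$. For $k=2+2d/\bar p$, Lemma 6 gives $\mathbb P(\Omega^c)\le c(\varepsilon_nT/b)^k$. The contribution of $\Omega^c$ is therefore at most $cb_1^{pk-2d}\le cb_1^{2p}$ in (i), and at most $cb_2^{2\bar p}$ in (iii). ■

### A.2 Proofs of the results of Section 4

**Proof of Theorem 3.** Only the lower bounds remain. By translation, take $x=0$. Write $\mathrm{Hel}^2(P_0,P_1)=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$. If a parameter equals $\vartheta_j$ under $P_j$, Le Cam's two–point inequality (see Tsybakov [2009], Chapter 2) gives, for every estimator,

$$\max_{j=0,1}\mathbb E_j(\widehat\vartheta-\vartheta_j)^2\ge\frac{(\vartheta_1-\vartheta_0)^2}8\Big(1-\frac{\mathrm{Hel}^2(P_0,P_1)}2\Big)^{2n}.$$

It thus suffices to find pairs in $\mathcal P(L_0)$ with $\mathrm{Hel}^2=O(1/n)$ and well separated parameters.

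Fix orthonormal $e_1,\dots,e_{d+2}\in H$ and identify the span of the first $d$ with $\mathbb R^d$. Let $a$ be a radial $C^\infty$ density on $\mathbb R^d$, supported in $\{|u|\le2\}$ and equal to $a_0>0$ on the unit ball. Let $\phi:\mathbb R^d\to[0,1]$ be $C^\infty$, supported in the unit ball, with $\phi(u)=1/2-u_1$ for $|u|\le1/4$. Put $\phi_b=\phi(\cdot/b)$ and $w_0=w(h^2/4)>0$. By scaling, for $0<\delta\le b/4\le1/4$,

$$|\phi_b(\cdot-\delta e_1)-\phi_b|_p\le c\,\delta b^{-p-1},\qquad \phi_b(-\delta e_1)-\phi_b(0)=\delta/b. \tag{9}$$

FIRST STEP (the rate $r_n$). Let $b=n^{-1/(2p+d)}$ and $\tilde a=A^{-d}a(\cdot/A)$, with $A$ a large constant. Let $\tilde\phi$ be even, $C^\infty$ and supported in the unit ball, with $\int\tilde\phi=0$ and $\tilde\phi(0)=1$. Under $P_j$, let $X=U+\sigma\rho e_{d+1}$, where $\sigma$ is an independent symmetric sign and $\rho\in\{0,h\}$. The vector $U$ has subdensity $\tilde a/2+jb^p\tilde\phi(\cdot/b)$ on $\{\rho=0\}$ and subdensity $\tilde a/2$ on $\{\rho=h\}$.

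The covariance is block diagonal. For $A$ large, the principal subspace is $\mathbb R^d$ and the gap is at least $1$. Then

$$f=\tilde a+jb^p\tilde\phi(\cdot/b),\qquad g=\tilde a/2+jb^p\tilde\phi(\cdot/b),$$

so both laws belong to $\mathcal P(L_0)$ for a fixed $L_0$. Moreover $\mathrm{Hel}^2\le cb^{2p+d}=c/n$, and each of $f_d$, $C_d$, $\psi_d$ changes by an amount of order $b^p$. All three risks are therefore at least $cr_n$.

The other steps use Lemma 7 and its notation. In each of them we specify a vector $(U^0,D,\rho_0)$, where $U^0$ has density $a$, and compute $F^j$ and $G^j$. We always have $|D|\le\delta$ with $\delta\to0$, so that $|\rho_1^2-\rho_0^2|\le5\delta$. Hence the event $\{\rho_0\ge2h\}$ contributes to neither $G^0$ nor $G^1$.

SECOND STEP (the rate $\beta_n^{2p}$ for $f_d$ and $C_d$). Let $b=\beta_n$, $T=2h\tau(b)$ and $\delta=\varepsilon_nT/4=hb^{p+1}/2$. Given $U^0=u$, let

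$$(D,\rho_0)=\begin{cases}(0,h/2)&\text{with probability }1/2,\\ (\delta,T)&\text{with probability }\phi_b(u)/2,\\ (0,2h)&\text{otherwise.}\end{cases}$$

Since $\mathbb P(D=\delta)\le cb^d$, the variable $\rho_0$ is bounded in $L^q$ under A.3(a). Under A.3(b), $\mathbb E\exp\{(\rho_0/2h)^\alpha\}\le e+cb^{d-1}$ is bounded. By Jensen's inequality the bound becomes $2$ when $2h$ is replaced by a larger constant. Further,

$$F^0=a,\qquad F^1=a+\frac{a_0}2\{\phi_b(\cdot-\delta e_1)-\phi_b\},\qquad G^0=G^1=\frac{w_0a}2.$$

By (9), Lemma 7 applies and $F^1(0)-F^0(0)=a_0hb^p/4$. Both $f_d$ and $C_d$ change by an amount of order $\beta_n^p$.

THIRD STEP (the rate $\varepsilon_n^{2\bar p/(\bar p+1)}$ for $\psi_d$ and $C_d$, when $\bar p=p$). Let $b=\varepsilon_n^{1/(\bar p+1)}$ and $\delta=h\varepsilon_n/8$, and fix $\kappa\in(0,1/4]$. Let $D$ be uniform on $\{-\delta,0,\delta\}$ and independent of $U^0$. Then $F^0=a$, while $F^1$ is an average of three translates of $a$. Both equal $a_0$ at $0$.

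Given $U^0=u$ and $D$, set $\rho_0=h/2$ with probability

$$\kappa\phi_b(u)\ \text{ if }D=\delta,\qquad \tfrac12-\kappa\phi_b(u)\ \text{ if }D=0,\qquad 0\ \text{ if }D=-\delta,$$

and set $\rho_0=2h$ otherwise. When $D=\delta$ and $U^1=u$, one has $\rho_1^2=\rho_0^2-2u_1\delta+\delta^2$. Therefore, with $\kappa'=\kappa a_0w_0/3$,

$$G^0=w_0a/6,\qquad G^1=G^0+\kappa'\Lambda,\qquad \Lambda(u)=\phi_b(u-\delta e_1)\,\omega(u_1)-\phi_b(u),$$

where $\omega(s)=w(h^2/4-2s\delta+\delta^2)/w_0$. On $[-1,1]$, the function $\omega-1$ and each of its derivatives are $O(\delta)$. Hence, by (9),

$$\sup|\Lambda|\le c\delta/b,\qquad |\Lambda|_p\le c\delta b^{-p-1},\qquad \Lambda(0)=\delta/b+O(\delta^2)\asymp b^{\bar p}. \tag{10}$$

If $\bar p=p$, the Hölder norm is bounded and Lemma 7 applies. Both $\psi_d$ and $C_d$ change by an amount of order $b^{\bar p}$.

FOURTH STEP (the same rate when $d=1$ and $p>2$). Start from the previous construction, where now $b=\varepsilon_n^{1/3}$. The function $\Lambda$ is no longer smooth enough. We replace it by a smooth function with the same value at $0$, using mass near the singularity of $w$.

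Let $\chi$ be $C^\infty$, supported in $[-1/2,1/2]$ and equal to $1$ on $[-1/4,1/4]$. Put

$$\Lambda^*(s)=\chi(s)\Big\{\frac\delta b\,\omega(s)+\Big(\frac12-\frac sb\Big)(\omega(s)-1)\Big\},\qquad \Xi=\Lambda^*-\Lambda.$$

Then $|\Lambda^*|_p\le c\delta/b$. Since $\phi$ is affine near $0$, $\Lambda^*=\Lambda$ on $[-b/8,b/8]$. So $\Xi$ is supported in $\{b/8\le|s|\le1/2\}$, and $|\Xi|\le c\varepsilon_n^{2/3}$ by (10). On that set,

$$\ell(s):=h^{-1}\sqrt{2|s|\delta-\delta^2}\ \ge\ h^{-1}\sqrt{b\delta/8}\ \asymp\ \varepsilon_n^{2/3}.$$

Let $\Xi_\pm$ be the positive and negative parts of $\Xi$. For $\kappa$ small enough and independent of $n$, the functions $\pi_\pm=\kappa w_0\Xi_\pm/\ell$, extended by zero, are at most $1/4$. Change the conditional law of $\rho_0$ in three ways.

1. If $DU^1>0$, move probability $\pi_+(U^1)$ from the value $2h$ to the value $h$. For this mass, $w(\rho_0^2)=0$ and $\rho_1^2=h^2-2|U^1|\delta+\delta^2$, so $w(\rho_1^2)=\ell(U^1)$. This adds $\kappa'\Xi_+$ to $G^1$ and leaves $G^0$ unchanged.

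2. If $DU^0<0$, move probability $\pi_-(U^0)$ from $2h$ to $(h^2-2|U^0|\delta+\delta^2)^{1/2}$. For this mass, $w(\rho_0^2)=\ell(U^0)$ and $\rho_1=h$. This adds $\kappa'\Xi_-$ to $G^0$ and leaves $G^1$ unchanged.

3. If $D=0$, move probability $\kappa\Xi_-(U^0)$ from $h/2$ to $2h$. This subtracts $\kappa'\Xi_-$ from both $G^0$ and $G^1$.

The moves are feasible. Given $D\ne0$ the value $2h$ had probability at least $3/4$, and given $D=0$ the value $h/2$ had probability at least $1/4$. The functions $F^j$ are unchanged, and now

$$G^0=w_0a/6,\qquad G^1=G^0+\kappa'\Lambda^*.$$

Lemma 7 applies, and $\psi_1$ and $C_1$ change by an amount of order $\Lambda^*(0)\asymp\varepsilon_n^{2/3}$.

For $d=1$, the second entry in the maximum defining $b_2$ is always the larger. The four steps therefore give (i)–(iii). ■

**Proof of Corollary 4.** Under A.3(a), put $\gamma=\min\{1/2,1-2/q\}$, so that $\beta_n=n^{-\gamma/(p+1+d/q)}$. Then $b_1^{2p}\asymp r_n$ if and only if $\gamma(2p+d)\ge p+1+d/q$, that is,

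$$\frac1d+\frac1q\le\frac12\qquad\text{and}\qquad q\ge\frac{4p+3d}{p+d-1}.$$

The first condition is the binding one for $d\le3$, and the second for $d\ge4$. Since $b_2\le b_1$ for $d\ge2$, this proves (i).

For $d=1$, $b_2^{2\bar p}\ge n^{-p/(p+1)}$, which is of larger order than $r_n$. For $d\ge2$, $b_2^{2p}\asymp r_n$ if and only if $\gamma(2p+d)\ge p+1$. This proves (ii).

Under A.3(b), equation (2) gives $\beta_n^{p+1}\asymp n^{-1/2}(\log n)^{1/\alpha}$, and (iii) follows. ■

### A.3 Proof of Theorem 5

Keep the notation of the proof of Proposition 1. For a small $\eta>0$, let

$$\Omega=\{\max_iR_i\le n^\eta,\ \Delta\le n^{-1/2+\eta}\}.$$

By A.5(a), Lemma 6 and Markov's inequality, $\mathbb P(\Omega^c)=O(n^{-k})$ for every $k$. The statistics are bounded by $cb^{-d}$, so $\Omega^c$ is negligible. On $\Omega$ we have $\Delta R_i\le n^{-1/2+2\eta}\le b$, so only indices with $v_i\le2b$ contribute. The variable $S=(nb^d)^{-1}\sum_i\mathbb I_{\{v_i\le2b\}}$ satisfies $\mathbb ES^2\le c$.

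With the convention $Y_i^0=1$, define for $j=0,1$

$$I_j=\frac1{nb^d}\sum_iY_i^j\{K(\widehat v_i/b)-K(v_i/b)\},\qquad I_2=\frac1{nb^d}\sum_i(\widehat Y_i-Y_i)K(\widehat v_i/b).$$

Then $\widehat f_{d,n}-f_{d,n}=I_0$ and $\widehat\psi_{d,n}-\psi_{d,n}=I_1+I_2$.

FIRST STEP ($I_0$ and $I_1$). The map $z\mapsto\mathcal K(\|z\|^2)$ has a bounded second derivative on $H$. Hence, on $\Omega$,

$$\big|I_j-\langle\widehat\Pi_d-\Pi_d,M_j\rangle_2\big|\le cn^{-1+4\eta}b^{-2}S,\qquad M_j=\frac2{nb^{d+2}}\sum_iY_i^j\,\mathcal K'(v_i^2/b^2)\,(\Pi_dZ_i)\otimes Z_i.$$

Since $b^{-2}\le cn^{2/5}$, the remainder has second moment $o(1/n)$ for small $\eta$.

Put $g_0=f$ and $g_1=g$. The function $u\mapsto\mathcal K'(|u|^2/b^2)u$ is odd, so

$$\mathbb EM_j=\frac2{b^{d+2}}\int\mathcal K'(|u|^2/b^2)\,u\otimes\{g_j(u)u+\mu_j(u)-\mu_j(0)\}\,du.$$

By A.5(b), $\|\mathbb EM_j\|_2\le c$. Also $\mathbb E[R^2\mathbb I_{\{|U|\le b\}}]\le cn^{2\eta}b^d$, by splitting at $R=n^\eta$. Since $p\ge2$, this gives

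$$\mathbb E\|M_j-\mathbb EM_j\|_2^2\le\frac{cn^{2\eta}}{nb^{d+2}}\le cn^{2\eta}b^2.$$

Therefore, for small $\eta$,

$$\mathbb E[I_j^2\mathbb I_\Omega]\le c\,\mathbb E\Delta^2+cn^{-1+4\eta}b^2+o(1/n)=O(1/n).$$

SECOND STEP ($I_2$). On $\Omega$, the contributing indices satisfy $|\widehat v_i^2-v_i^2|\le3bn^{-1/2+2\eta}$. For $d\ge2$ it follows that $|I_2|\le cbn^{-1/2+2\eta}S$, which is enough.

For $d=1$, note that for real $s\ne0$ and $t$,

$$|\sqrt{s_+}-\sqrt{t_+}|\le\min\{|s-t|^{1/2},\,|s-t|\,|s|^{-1/2}\}\le|s-t|^{1-\eta}|s|^{\eta-1/2}.$$

Put $\zeta_i=\big|h^2-\|\Pi_1^\perp Z_i\|^2\big|^{\eta-1/2}\mathbb I_{\{v_i\le2b\}}$. By A.5(c), $\mathbb E\zeta_i^2\le c$, and by the Cauchy–Schwarz inequality $\mathbb E\zeta_i\le c\sqrt b$. Thus

$$\mathbb E[I_2^2\mathbb I_\Omega]\le c\,(bn^{-1/2+2\eta})^{2-2\eta}\Big(\frac1b+\frac1{nb^2}\Big).$$

At $\eta=0$ the right side has order $b/n$. As $b$ decays polynomially, it is $o(1/n)$ for small $\eta>0$.

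This proves the first assertion. The second follows from the bias and variance bounds for $f_{d,n}$ and $\psi_{d,n}$, together with (8). ■

### A.4 Technical lemmas

The first lemma is standard. Its perturbation step is the curvature inequality of Vu and Lei [2013].

**Lemma 6** *Under A.1 and A.3, the projector obtained from (4) satisfies $\mathbb E\Delta^2\le c\varepsilon_n^2$. Under A.1, if $t_n=\infty$, $k\ge2$ and $\mathbb ER^{2k}\le M$, then $\mathbb E\Delta^k\le cn^{-k/2}$, with $c$ depending also on $k$ and $M$.*

**Proof.** Both $\sum_{j\le d}(1-\|\widehat\Pi_d\xi_j\|^2)$ and $\sum_{j>d}\|\widehat\Pi_d\xi_j\|^2$ equal $\Delta^2/2$. Hence

$$\langle\Sigma,\Pi_d-\widehat\Pi_d\rangle_2\ge(\lambda_d-\lambda_{d+1})\Delta^2/2.$$

By the definition of $\widehat\Pi_d$, $\langle\widehat\Sigma,\Pi_d-\widehat\Pi_d\rangle_2\le0$. So $\Delta\le2L\|\widehat\Sigma-\Sigma\|_2$. Let $W_n$ be the first term in (4). Since also $\Delta\le\sqrt{2d}$,

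$$\Delta\le c\big(\|W_n-\mathbb E[Z\otimes Z]\|_2+\|\bar Z-\mathbb EZ\|\big).$$

For i.i.d. centered Hilbert–valued $\zeta_i$ and $k\ge2$, symmetrization and Kahane's inequality give $\mathbb E\|n^{-1}\sum\zeta_i\|^k\le c_kn^{-k/2}\mathbb E\|\zeta_1\|^k$ (see Ledoux and Talagrand [1991]). This settles the case $t_n=\infty$.

If $q<4$, then $W_n$ has bias at most $L^qt_n^{2-q}=L^q\varepsilon_n$ and variance at most $L^qt_n^{4-q}/n=L^q\varepsilon_n^2$. Finally $\mathbb E\|\bar Z-\mathbb EZ\|^2\le L^2/n\le L^2\varepsilon_n^2$. ■

The second lemma realizes a prescribed small displacement of the PCs by a rotation of the principal subspace that cannot be reliably detected. For $q<4$, the rotation is produced by one rare outlier, a device used for mean estimation by Devroye et al. [2016].

**Lemma 7** *Let $x=0$. For each $n$, let $(U^0,D,\rho_0)$ be a random vector in $\mathbb R^d\times\mathbb R\times[h/2,\infty)$ with $|U^0|\le2$ and $|D|\le\varepsilon_n\rho_0/4$. Put*

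$$U^1=U^0+De_1,\qquad \rho_1^2=\rho_0^2+|U^0|^2-|U^1|^2.$$

*Let $F^j$ be the density of $U^j$, and $G^j(u)=F^j(u)\,\mathbb E[w(\rho_j^2)|U^j=u]$. Suppose that, for some $L_1$ independent of $n$:*

- *$\rho_0$ satisfies the condition imposed on $R$ in A.3, with constant $L_1$;*
- *$|F^j|_p\le L_1$ and $|G^j|_p\le L_1$ on $\mathbb R^d$, and $F^j(0)\ge1/L_1$, for $j=0,1$.*

*Then there are a constant $L_0$ and, for large $n$, centered laws $P_0,P_1\in\mathcal P(L_0)$ with $\mathrm{Hel}^2(P_0,P_1)=O(1/n)$ such that, under $P_j$,*

$$f_d=F^j(0)/2,\qquad \psi_d=G^j(0)/2.$$

**Proof.** Write $\varepsilon=\varepsilon_n$ and $e^{(j)}=\cos(j\varepsilon)e_1+\sin(j\varepsilon)e_{d+1}$. Let $\Pi^j$ project onto the space $H^j$ with orthonormal basis $e^{(j)},e_2,\dots,e_d$. Let $\sigma_0,\sigma_1,\dots$ be symmetric signs, independent of each other and of all other variables.

FIRST STEP (a common component). Write $U^0=se_1+U'$ with $U'\perp e_1$, and let

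$$t=D/\sin\varepsilon+s\tan(\varepsilon/2).$$

Then $s\cos\varepsilon+t\sin\varepsilon=s+D$, and $|t|\le\rho_0/2+2\varepsilon\le\rho_0$. Define

$$Z'=\sigma_1(se_1+te_{d+1})+\sigma_2U'+\sigma_0\sqrt{\rho_0^2-t^2}\;e_{d+2}.$$

Up to the signs $\sigma_1$ and $\sigma_2$, the coordinates of $\Pi^jZ'$ in $H^j$ are $U^j$. Since $\|Z'\|^2=|U^0|^2+\rho_0^2$, it follows that $\|(I-\Pi^j)Z'\|^2=\rho_j^2$.

The vector $Z'$ is centered, and its covariance $\Gamma$ is bounded uniformly in $n$. Because of the signs, $\Gamma$ leaves invariant the plane $E=\mathrm{span}(e_1,e_{d+1})$ and the space $\mathrm{span}(e_2,\dots,e_d)$. Let $(\Gamma_{kl})_{k,l\le2}$ be its matrix on $E$.

SECOND STEP (steering the principal subspace). Let $N$ be independent of the signs, with a radial $C^\infty$ density supported in the unit ball of $\mathrm{span}(e_1,\dots,e_{d+1})$. For a large constant $A$ and $y\in E$, let $Q_y$ be the law of

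$$\sigma_1y+A\sum_{k=2}^d\sigma_ke_k+2h\sigma_0e_{d+2}+N.$$

Put $y_\pm=Ae_1\pm e_{d+1}$ and, when $q<4$, $y_*=n^{1/q}(e_1+e_{d+1})$. Consider the centered mixture

$$P(\gamma,m)=\frac12\,\mathrm{Law}(Z')+\frac{1-m}4\big\{(1+\gamma)Q_{y_+}+(1-\gamma)Q_{y_-}\big\}+\frac m2\,Q_{y_*},$$

where $m=0$ unless A.3(a) holds with $q<4$. Its covariance $\Sigma$ also leaves $E$ and $\mathrm{span}(e_2,\dots,e_d)$ invariant. The matrix $B$ of $2\Sigma$ on $E$ satisfies

$$B_{12}=\Gamma_{12}+(1-m)A\gamma+mn^{2/q},\qquad B_{11}-B_{22}=J-m(A^2-1),$$

where $J=A^2-1+\Gamma_{11}-\Gamma_{22}$. The vector $e^{(j)}$ is an eigenvector of $B$ if and only if

$$B_{12}=\tfrac12\tan(2j\varepsilon)\,(B_{11}-B_{22}). \tag{11}$$

Put $\gamma_0=-\Gamma_{12}/A$ and $\nu=\frac12\tan2\varepsilon$. For $A$ large, $|\gamma_0|\le1/4$ and $J>0$. Take $P_0=P(\gamma_0,0)$ and

$$P_1=\begin{cases}P(\gamma_0,m),\quad m=\dfrac{\nu J}{n^{2/q}+\Gamma_{12}+\nu(A^2-1)},&\text{under A.3(a) with }q<4,\\[2mm] P(\gamma_0+\nu J/A,\,0)&\text{otherwise.}\end{cases}$$

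Then (11) holds under $P_j$, so $H^j$ is invariant for the covariance $\Sigma_j$ of $P_j$. In the first case $0<m\le c\varepsilon n^{-2/q}=c/n$. In operator norm, therefore,

$$\|2\Sigma_j-A^2\Pi^j\|\le\|\Gamma\|+A+2+4h^2+o(1)\le A^2/4$$

for $A$ fixed large enough and $n$ large. The eigenvalues of $\Sigma_j$ are at least $3A^2/8$ on $H^j$ and at most $A^2/8$ on its orthogonal complement. Thus $\Pi_d=\Pi^j$ under $P_j$, and A.1 holds.

THIRD STEP (the remaining properties). Under each $Q_y$ used above, the coordinate along $e^{(j)}$ exceeds $2$ in absolute value, and $Y=0$. These components add to $f$ only translates of a fixed smooth density, supported away from the unit ball. They add nothing to $g$. So, on the unit ball,

$$f(u_1,u')=\frac18\sum_{\iota,\iota'=\pm1}F^j(\iota u_1,\iota'u'),\qquad g(u_1,u')=\frac18\sum_{\iota,\iota'=\pm1}G^j(\iota u_1,\iota'u').$$

This gives A.2 and the stated values of $f_d$ and $\psi_d$.

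For A.3, note that $\|Z'\|\le(1+4/h)\rho_0$ and that the laws $Q_{y_\pm}$ have a fixed bounded support. When present, $Q_{y_*}$ adds at most $cmn\le c$ to the $q$–th moment.

Finally, $P_0$ and $P_1$ are mixtures of the same laws, so their Hellinger distance is at most that between the two weight vectors. Its square is at most $m\le c/n$ in the first case, and at most $c\nu^2\le c/n$ in the second. ■

## References

J.-B. Aubin, E. G. Bongiorno, and A. Goia. The correction term in a Small–Ball Probability factorization for random curves. Preprint, February 17, 2021.

G. Biau and A. Mas. PCA-kernel estimation. *Stat. Risk Model.*, 29(1):19–46, 2012.

E. G. Bongiorno and A. Goia. Some insights about the small ball probability factorization for Hilbert random elements. *Statist. Sinica*, 27:1949–1965, 2017. Corrections in the same journal, 2018.

A. Delaigle and P. Hall. Defining probability density for a distribution of random functions. *Ann. Statist.*, 38(2):1171–1193, 2010.

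L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 44(6):2695–2725, 2016.

L. Forzani, D. Rodriguez, and M. Sued. Asymptotic results for nonparametric regression estimators after sufficient dimension reduction estimation. arXiv:2306.10537, 2023.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, Berlin, 1991.

E. Mammen, C. Rothe, and M. Schienle. Nonparametric regression with nonparametrically generated covariates. *Ann. Statist.*, 40(2):1132–1170, 2012.

C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Ann. Statist.*, 8(6):1348–1360, 1980.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.

V. Q. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.*, 41(6):2905–2947, 2013.
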